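# A short convergence proof and a counterexample for an extragradient method for fixed point and variational inequality problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Osward and Sangago state a strong convergence theorem for an extragradient scheme built from an inverse strongly monotone mapping and an asymptotically nonexpansive mapping $T$. They assume that $T$ is asymptotically regular at each point, but their proof uses asymptotic regularity along the iterates. With the hypothesis in the form in which it is used, we derive the theorem from one recursive inequality, remove a condition on the step sizes, and show that this hypothesis is also necessary. With the pointwise hypothesis as printed, we show that the theorem is false. It becomes true if the viscosity parameters also have bounded variation. Two applications are given under the corrected hypotheses.

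## 1. Introduction

Many equilibrium and optimization problems ask for a solution of a variational inequality that is also a fixed point of a given mapping. A common approach alternates projection steps for the inequality with steps of the mapping. A small multiple of a contraction is added to obtain convergence in norm [8, 15].

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $T:C\to C$, with fixed point set $F(T)$, is *asymptotically nonexpansive* [7] if there are numbers $k_n\ge1$ with $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in C,\ n\ge1).$$
It is *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for each $x\in C$. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
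Such a mapping is Lipschitz. We put
$$VI(C,A)=\{p\in C:\langle Ap,y-p\rangle\ge0\text{ for all }y\in C\},\qquad\Omega=F(T)\cap VI(C,A).$$

The extragradient method goes back to Korpelevich [11] in 1976. In 1991, Schu [18] studied an anchored iteration of the powers $T^n$ under a strengthened regularity condition. In 2003, Takahashi and Toyoda [19] approximated points of $\Omega$ weakly for nonexpansive $T$; see May [14] for a viscosity version. Kumar, Osward and Sangago [12] considered the scheme
$$
\begin{cases}
x_1\in C,\\
y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=P_C(y_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n.
\end{cases}\tag{1.1}
$$
We collect their basic assumptions as follows.

**(H)** The mapping $f:C\to C$ is a $\rho$-contraction with $0<\rho<1$, $A$ is $\alpha$-inverse strongly monotone, $T$ is asymptotically nonexpansive, $\Omega\ne\emptyset$, and

- (i) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
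- (ii) $0<a\le\lambda_n\le b<2\alpha$;
- (iii) $k_n-1=o(\alpha_n)$.

**Statement 1.1** ([12, Theorem 3.1]). *If* (H) *holds, $T$ is asymptotically regular and $\lambda_n-\lambda_{n+1}\to0$, then $x_n\to q$, where $q=P_\Omega f(q)$.*

Just before its formula (3.18), the proof in [12] uses asymptotic regularity in the form
$$T^{n+1}z_n-T^nz_n\to0.\tag{1.2}$$
The pointwise definition does not give this, because $z_n$ moves with $n$. The derivation of (3.16) there also needs summability conditions that are not assumed, among them $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

In this paper we prove three results.

- Under (H), condition (1.2) is sufficient and necessary for $x_n\to q$ (Theorem 3.1). This is the short proof. It covers every instance in which the conclusion of Statement 1.1 is true.
- **Statement 1.1 is false as printed** (Example 3.3), so it cannot be proved without a correction.
- Under (H), pointwise asymptotic regularity does suffice if $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}-\alpha_n=o(\alpha_n)$ (Theorem 3.4). This takes an additional argument, on which Theorem 3.1 does not depend.

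Hypotheses like (1.2), and convergence criteria for related schemes, occur in [5, 9]. The shortest related proofs known to us examine only indices at which a residual is small. This idea comes from Maingé [13]; see also Saejung and Yotkaew [17], Aoyama and Kohsaka [2], and Aoyama [1]. The general theorems in [1, 2] concern quasinonexpansive mappings, which the powers $T^n$ need not be.

Our simplification is to subtract a multiple of $\|x_n-y_n\|^2$ from $\|x_n-q\|^2$. The residual and the error term then appear at the same index. As a result, we need no estimate of $x_{n+1}-x_n$, no maximal monotone operator, and no division into monotone and nonmonotone cases.

## 2. Preliminaries

Recall that $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,p-y\rangle\le0$ for all $p\in C$, and that $P_C$ is nonexpansive. The next three lemmas are standard (see [7, 16] for the ideas in the first and [21] for the third). We prove them so that no work is left to references.

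**Lemma 2.1.** *Let $S:C\to C$ be asymptotically nonexpansive. If $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $Sv=v$. Moreover, $F(S)$ is closed and convex.*

*Proof.* Since $S$ is Lipschitz, $v_n-S^mv_n\to0$ for each $m$. With $R=\limsup\|v_n-v\|^2$, weak convergence gives
$$R+\|v-S^mv\|^2=\limsup_n\|v_n-S^mv\|^2\le k_m^2R.$$
Thus $S^mv\to v$, and $Sv=v$ by continuity.

The set $F(S)$ is closed by continuity. If $v=tp+(1-t)p'$ with $p,p'\in F(S)$ and $t\in[0,1]$, then
$$\|S^mv-v\|^2=t\|S^mv-p\|^2+(1-t)\|S^mv-p'\|^2-t(1-t)\|p-p'\|^2\le(k_m^2-1)\|p-p'\|^2.$$
Again $S^mv\to v$, so $Sv=v$. ∎

**Lemma 2.2.** *Let $A$ be $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$. Then $G_\lambda=P_C(I-\lambda A)$ is nonexpansive, $F(G_\lambda)=VI(C,A)$, and*
$$\|G_\lambda x-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-G_\lambda x\|^2\qquad(x\in C,\ p\in VI(C,A)).$$

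*Proof.* The first assertion follows from
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2,$$
and the second from the characterization of $P_C$. Now let $y=G_\lambda x$ and $t=\|Ax-Ap\|$. The same characterization and $\langle Ap,y-p\rangle\ge0$ give
$$\langle x-y,y-p\rangle\ge\lambda\langle Ax-Ap,y-p\rangle\ge\lambda(\alpha t^2-t\|x-y\|)\ge-\frac{\lambda}{4\alpha}\|x-y\|^2.$$
Insert this in the expansion of $\|(x-y)+(y-p)\|^2$. ∎

**Lemma 2.3.** *Let $t_n,\delta_n,\varepsilon\ge0$ and $\beta_n\in[0,1]$, with $\sum\beta_n=\infty$ and $\sum\delta_n<\infty$. If $t_{n+1}\le(1-\beta_n)t_n+\beta_n\varepsilon+\delta_n$ for all large $n$, then $\limsup t_n\le\varepsilon$.*

*Proof.* For large $N$ and $n\ge N$, induction gives $t_{n+1}\le\varepsilon+t_N\prod_{i=N}^n(1-\beta_i)+\sum_{i=N}^n\delta_i$. Let $n\to\infty$ and then $N\to\infty$. ∎

## 3. Main results

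Under (H), the set $\Omega$ is closed and convex by Lemmas 2.1 and 2.2. The contraction $P_\Omega f$ therefore has a unique fixed point $q$, and $h=f(q)-q$ satisfies
$$\langle h,p-q\rangle\le0\qquad(p\in\Omega).\tag{3.1}$$

**Theorem 3.1.** *Assume* (H). *The sequence $\{x_n\}$ in* (1.1) *converges strongly to $q=P_\Omega f(q)$ if and only if* (1.2) *holds.*

*Proof.* Put
$$d_n=\|x_n-q\|,\qquad r_n=\frac12\Big(1-\frac b{2\alpha}\Big)\|x_n-y_n\|^2,\qquad s_n=d_n^2-r_n,\qquad g_n=2\langle h,x_n-q\rangle.$$
Lemma 2.2 gives $\|z_n-q\|^2\le\|y_n-q\|^2\le d_n^2-2r_n$. In particular, $s_n\ge d_n^2/2$.

Let $\gamma=(1-\rho)/2$. By (i) and (iii), for all large $n$ we have $\alpha_n\le\frac12$ and $\alpha_n\rho+(1-\alpha_n)k_n^2\le1-\gamma\alpha_n$. For these $n$, the identity
$$x_{n+1}-q-\alpha_nh=\alpha_n\big(f(x_n)-f(q)\big)+(1-\alpha_n)(T^nz_n-q)\tag{3.2}$$
gives
$$d_{n+1}\le(1-\gamma\alpha_n)d_n+\alpha_n\|h\|\le\max\{d_n,\|h\|/\gamma\}.$$
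So all the sequences in (1.1) are bounded, and $x_{n+1}-T^nz_n=\alpha_n(f(x_n)-T^nz_n)\to0$. As $I-T$ is Lipschitz, (1.2) is equivalent to $x_n-Tx_n\to0$. This proves necessity.

Taking squared norms in (3.2) and using convexity, we get
$$d_{n+1}^2-\alpha_ng_{n+1}\le\alpha_n\rho^2d_n^2+(1-\alpha_n)k_n^2(d_n^2-2r_n)\le(1-\gamma\alpha_n)d_n^2-r_n.$$
Hence, for all large $n$,
$$s_{n+1}\le(1-\gamma\alpha_n)s_n+\alpha_ng_{n+1}-r_{n+1}.\tag{3.3}$$

Now assume (1.2) and fix $\varepsilon>0$. Suppose that $\alpha_{n-1}g_n-r_n>\varepsilon\alpha_{n-1}$ for infinitely many $n$. Along these indices, $g_n>\varepsilon$ and $r_n\to0$. Pass to a subsequence on which $x_n\rightharpoonup v$ and $\lambda_n\to\lambda\in[a,b]$. On it,
$$\|x_n-G_\lambda x_n\|\le\|x_n-y_n\|+|\lambda_n-\lambda|\,\|Ax_n\|\to0.$$
Lemma 2.1, applied to $G_\lambda$ and to $T$, gives $v\in\Omega$. But $2\langle h,v-q\rangle\ge\varepsilon$, contrary to (3.1).

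Thus $s_{n+1}\le(1-\gamma\alpha_n)s_n+\varepsilon\alpha_n$ for all large $n$, and Lemma 2.3 gives $\limsup s_n\le\varepsilon/\gamma$. Since $\varepsilon$ is arbitrary and $d_n^2\le2s_n$, we conclude that $x_n\to q$. ∎

**Remark 3.2.** Since $\{z_n\}$ is bounded, (1.2) holds if $T^{n+1}x-T^nx\to0$ uniformly on bounded subsets of $C$. The mappings $T^{n+1}-T^n$ have a common Lipschitz constant, so pointwise convergence is uniform on compact sets. Hence Theorem 3.1 proves Statement 1.1 as printed when $C$ is compact or $H$ is finite dimensional.

We next show that Statement 1.1 fails in general. In the example, $T$ carries a unit vector away to infinity, as in [3, 6]. The projections then turn it slowly into a vector that $T$ carries back. Turning a vector by many small projections, with little loss of norm, is a known device; compare Hundal [10].

**Example 3.3.** *On $C=H=\ell^2(\mathbb Z)$ there are data satisfying all the hypotheses of Statement 1.1, with $k_n=\lambda_n=1$, $0<\alpha_n<1$ and $\Omega=\{0\}$, for which $\{x_n\}$ does not converge to $0$, even weakly.*

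*Proof.* **The mapping $T$.** Consider the Markov chain on $\mathbb Z$ that moves from $i$ to $i+1$, except at the *branching sites* $4,4^2,4^3,\dots$. From a branching site $i$ it moves to $i+1$ or $i+2$, each with probability $\frac12$. Let $Q$ be its transition matrix, and define
$$(Tx)_l=\Big(\sum_ix_i^2Q_{il}\Big)^{1/2}.$$
Then $T$ preserves norms and is positively homogeneous. With squares and roots taken coordinatewise, $T^mx=\sqrt{x^2Q^m}$ for $m\ge1$.

The triangle inequality gives $|(Tx)_l-(Ty)_l|^2\le\sum_i(x_i-y_i)^2Q_{il}$. Summing over $l$ shows that $T$ is nonexpansive. If $Tx=x$, then $\sum_{i\le l}x_i^2\le\sum_{i\le l-1}x_i^2$ for every $l$, since the chain always moves to the right. Hence $F(T)=\{0\}$.

To prove asymptotic regularity, take independent copies $X,X'$ of the chain started at $i$. Both visit every branching site to the right of $i$. The difference of their arrival times at successive branching sites is a random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. This walk is recurrent, so it almost surely takes the value $1$. Thus $X_{m+1}=X'_m$ for some $m$, almost surely.

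Letting the two paths coincide from this meeting onward shows that $\|\delta_iQ^{m+1}-\delta_iQ^m\|_1\to0$, where $\delta_i$ is the unit mass at $i$. Since $(\sqrt s-\sqrt t)^2\le|s-t|$, dominated convergence gives
$$\|T^{m+1}x-T^mx\|^2\le\sum_ix_i^2\,\|\delta_iQ^{m+1}-\delta_iQ^m\|_1\to0\qquad(x\in H).$$

**The mapping $A$.** Let $\{e_i\}$ be the standard basis and put $u_s=T^se_0$. Let $N_1=1$ and $N_{j+1}=3N_j^2$. In the block $N\le n<N'$, where $N=N_j$ and $N'=N_{j+1}$, define
$$\sigma_n=\sum_{i=N}^{n-1}i,\qquad\tau_n=\sum_{i=n}^{N'-1}i,\qquad\theta_n=\frac\pi2\min\Big\{1,\frac{n-N}N\Big\},$$
$$v_n=\cos\theta_n\,u_{\sigma_n}+\sin\theta_n\,e_{-\tau_n}.$$
Thus $v_N=e_0$, and $v_n=e_{-\tau_n}$ for $2N\le n<N'$.

The numbers $\tau_n$ decrease strictly within the block and lie in $[N_{j+1}-1,N_{j+2}-1)$. So they are distinct over all blocks.

For $N<n\le2N$, the support of $u_{\sigma_n}$ lies in $[\sigma_n,2\sigma_n]\subset[N,N')$. Since $N'=3N^2<4^N$, there are fewer than $N$ branching sites below $N'$. The support therefore lies in $[\sigma_n,\sigma_n+N)$. Consecutive values of $\sigma_n$ differ by at least $N$, so these supports are pairwise disjoint over all blocks.

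It follows that $e_0$ and the vectors $v_n$ with $n\notin\{N_1,N_2,\dots\}$ are orthonormal. Let $M$ be their closed linear span, and take $A=I-P_M$ and $\lambda_n=1$. Then $A$ is $1$-inverse strongly monotone, $VI(H,A)=M$, $\Omega=\{0\}$, and $z_n=P_Mx_n$ in (1.1).

For $N\le n<N'-1$ we have
$$T^nv_n=\cos\theta_n\,u_{\sigma_{n+1}}+\sin\theta_n\,e_{-\tau_{n+1}},\qquad\text{so}\qquad P_MT^nv_n=\cos(\theta_{n+1}-\theta_n)\,v_{n+1}.$$
For $n=N'-1$ we have $v_n=e_{-n}$ and $T^nv_n=e_0$. Therefore
$$(T^{N'-1}P_M)\cdots(T^NP_M)e_0=\kappa_je_0,\qquad\kappa_j=\cos^{N_j}\frac{\pi}{2N_j}\ge1-\frac{\pi^2}{8N_j}.\tag{3.4}$$

**The iteration.** Take $x_1=e_0$, $f\equiv e_0$ and $\beta_j=1/(j+1)$. Put $\alpha_n=\beta_j$ if $n=N_{j+1}-1$, and $\alpha_n=2^{-n-2}$ for all other $n$. Every hypothesis of Statement 1.1 now holds.

Let $\{\bar x_n\}$ be the sequence obtained when the parameters $2^{-n-2}$ are replaced by $0$. Both sequences stay in the unit ball, so nonexpansiveness gives
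$$\|x_n-\bar x_n\|\le2\sum_{i\ge1}2^{-i-2}=\tfrac12.$$
By (3.4), $\bar x_{N_j}=t_je_0$, where $t_1=1$ and $t_{j+1}=\beta_j+(1-\beta_j)\kappa_jt_j\in[0,1]$. Hence
$$1-t_{j+1}\le(1-\beta_j)(1-t_j)+(1-\kappa_j).$$
Since $\sum(1-\kappa_j)<\infty$, Lemma 2.3 gives $t_j\to1$. Consequently $\liminf_j\langle x_{N_j},e_0\rangle\ge\frac12$. ∎

The parameters $\alpha_n$ in this example oscillate. The classical conditions of Wittmann [20] and Xu [21] exclude such behaviour, and under either of them the pointwise hypothesis is enough. The averaging step below is in the spirit of the ergodic theory of asymptotically isometric orbits; see Bruck [4].

**Theorem 3.4.** *Assume* (H), *and let $T$ be asymptotically regular. Suppose that*
$$\sum|\alpha_{n+1}-\alpha_n|<\infty\qquad\text{or}\qquad\alpha_{n+1}-\alpha_n=o(\alpha_n).\tag{3.5}$$
*Then $x_n\to q$. In particular, this holds if $\{\alpha_n\}$ is nonincreasing.*

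*Proof.* We keep the notation of the proof of Theorem 3.1, where boundedness and (3.3) were obtained from (H) alone.

Let $\mathcal F$ consist of all finite sums, with repetitions allowed, of the functions $x\mapsto\|x-p\|$ with $p\in F(T)$ and $x\mapsto\|x-T^jx\|$ with $j\ge1$. Each $\Phi\in\mathcal F$ is Lipschitz and satisfies $\Phi(T^mx)\le k_m\Phi(x)$. Thus
$$D_n(\Phi):=k_n\Phi(x_n)-\Phi(T^nx_n)\ge0.$$
Fix $\varepsilon>0$. We claim that there are $\Phi\in\mathcal F$ and $K\in\mathbb N$ such that
$$g_n\le\varepsilon+Kr_n+D_n(\Phi)\qquad(n\ge K).\tag{3.6}$$

**The claim implies the theorem.** Write $\Phi_n=\Phi(x_n)$. Since $\|z_n-x_n\|\le2\|y_n-x_n\|$, we have $\|x_{n+1}-T^nx_n\|\le o(1)+O(\sqrt{r_n})$. Hence
$$D_n(\Phi)\le\Phi_n-\Phi_{n+1}+o(1)+O(\sqrt{r_n}).$$
By (3.6) and the arithmetic–geometric mean inequality, there is a constant $K'$ such that
$$g_n\le2\varepsilon+K'r_n+\Phi_n-\Phi_{n+1}$$
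for large $n$. Put $t_n=s_n+\alpha_n\Phi_{n+1}$. Eventually $K'\alpha_n\le1$ and $\gamma\alpha_n\Phi_{n+1}\le\varepsilon$, and then (3.3) gives
$$t_{n+1}\le(1-\gamma\alpha_n)t_n+3\varepsilon\alpha_n+|\alpha_{n+1}-\alpha_n|\sup_i\Phi_i.$$
In either case of (3.5), Lemma 2.3 yields $\limsup s_n\le4\varepsilon/\gamma$. As $\varepsilon$ is arbitrary, $x_n\to q$.

**Proof of the claim.** Suppose that it fails. Then each set $E(\Phi,K)$ of indices $n\ge K$ violating (3.6) is nonempty, and
$$E(\Phi+\Psi,K+J)\subset E(\Phi,K)\cap E(\Psi,J).$$
So some free ultrafilter on $\mathbb N$ contains all these sets. Write $\operatorname{Lim}$ for the limit in $n$ along it, taken weakly for bounded sequences in $H$. Since $\{g_n\}$ is bounded, and $K$ and $\Phi$ may be multiplied by any positive integer,
$$\operatorname{Lim}g_n\ge\varepsilon,\qquad\operatorname{Lim}r_n=0,\qquad\operatorname{Lim}D_n(\Phi)=0\quad(\Phi\in\mathcal F).$$

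Let $v=\operatorname{Lim}x_n$. The proof of Lemma 2.1 applies equally to $\operatorname{Lim}$, so $v\in VI(C,A)$ as in Theorem 3.1. It remains to show that $Tv=v$, because $\operatorname{Lim}g_n\ge\varepsilon$ will then contradict (3.1).

The bounded sequence $\{T^mv\}$ has a weakly convergent subsequence. Its limit lies in $F(T)$, by asymptotic regularity and Lemma 2.1. Translate so that this limit is $0$. We show that $v=0$.

From $\Phi(T^nx_n)\le k_{n-m}\Phi(T^mx_n)$ and $\operatorname{Lim}D_n(\Phi)=0$ we obtain, for every $m$,
$$\operatorname{Lim}\Phi(x_n)\le\operatorname{Lim}\Phi(T^mx_n)\le k_m\operatorname{Lim}\Phi(x_n).\tag{3.7}$$
Put $R=\operatorname{Lim}\|x_n\|^2$ and $\psi(j)=R-\frac12\operatorname{Lim}\|x_n-T^{|j|}x_n\|^2$ for $j\in\mathbb Z$. The sequence $\psi$ is bounded. Applying (3.7) to $\|x\|$ and $\|x-T^{|m-l|}x\|$ gives
$$\operatorname{Lim}\langle T^mx_n,T^lx_n\rangle-\psi(m-l)\to0\qquad\text{as }\min\{m,l\}\to\infty.\tag{3.8}$$
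Each finite matrix $(\psi(i-j))$ is thus a limit of Gram matrices, so $\psi$ is positive definite. By Herglotz's theorem, $\psi(j)=\int\zeta^j\,d\mu(\zeta)$ for a finite positive measure $\mu$ on the unit circle.

Fix $L\ge1$ and put $w_m=\operatorname{Lim}\frac1L\sum_{i=0}^{L-1}T^{m+i}x_n$. Weak lower semicontinuity of the norm and (3.8) give, as $\min\{m,l\}\to\infty$,
$$\|w_m-w_l\|^2\le\int|\zeta^m-\zeta^l|^2\Big|\frac1L\sum_{i=0}^{L-1}\zeta^i\Big|^2d\mu+o(1)\le\eta_L^2+o(1),\tag{3.9}$$
where
$$\eta_L=2\Big(\int_{\zeta\ne1}\Big|\frac1L\sum_{i=0}^{L-1}\zeta^i\Big|^2d\mu\Big)^{1/2}.$$
By dominated convergence, $\eta_L\to0$ as $L\to\infty$.

On the other hand, (3.7) gives
$$R-2\operatorname{Lim}\langle T^mx_n,T^mv\rangle\le\operatorname{Lim}\|T^mx_n-T^mv\|^2\le k_m^2(R-\|v\|^2).$$
Average this over $m,\dots,m+L-1$ and use $T^{m+i}v-T^mv\to0$. The result is
$$\|v\|^2\le2\langle w_m,T^mv\rangle+o(1)\qquad(m\to\infty).$$
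Write $w_m=w_l+(w_m-w_l)$. Let $m\to\infty$ along the subsequence on which $T^mv\rightharpoonup0$, and then let $l\to\infty$. By (3.9),
$$\|v\|^2\le2\eta_L\sup_m\|T^mv\|.$$
Letting $L\to\infty$ gives $v=0$, which proves the claim. ∎

## 4. Applications

We finish with corrected forms of the two applications in [12]. In both, $f:C\to C$ is a contraction, $T:C\to C$ is asymptotically nonexpansive, conditions (i) and (iii) hold, $x_1\in C$, and
$$y_n=x_n-\lambda_nAx_n,\qquad z_n=y_n-\lambda_nAy_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n.\tag{4.1}$$

A mapping $S:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$

**Theorem 4.1.** *Let $S$ be $k$-strictly pseudocontractive with $F(T)\cap F(S)\ne\emptyset$. Let $A=I-S$ and $0<a\le\lambda_n\le b<1-k$. Assume either* (1.2), *or that $T$ is asymptotically regular and* (3.5) *holds. Then the sequence $\{x_n\}$ in* (4.1) *converges strongly to $q=P_{F(T)\cap F(S)}f(q)$.*

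*Proof.* Expanding the defining inequality shows that $A$ is $\frac{1-k}2$-inverse strongly monotone. For $x\in C$, the point $x-\lambda_nAx=(1-\lambda_n)x+\lambda_nSx$ lies in $C$. Hence (4.1) coincides with (1.1), and $VI(C,A)=F(S)$ by Lemma 2.2. Apply Theorem 3.1 or Theorem 3.4. ∎

**Theorem 4.2.** *Let $C=H$, let $A$ be $\alpha$-inverse strongly monotone with $F(T)\cap A^{-1}0\ne\emptyset$, and let* (ii) *hold. Assume either* (1.2), *or that $T$ is asymptotically regular and* (3.5) *holds. Then the sequence $\{x_n\}$ in* (4.1) *converges strongly to $q=P_{F(T)\cap A^{-1}0}f(q)$.*

*Proof.* Here $P_C=I$ and $VI(H,A)=A^{-1}0$, so Theorem 3.1 or Theorem 3.4 applies. ∎

Pointwise asymptotic regularity alone is insufficient in both theorems. Example 3.3 applies directly to Theorem 4.2, and it applies to Theorem 4.1 with $S=2P_M-I$, $k=0$ and $\lambda_n=\frac12$.
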